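\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\nA}[1]{\|#1\|_A}
\newcommand{\nAi}[1]{\|#1\|_{A^{-1}}}
\newcommand{\nAiA}[1]{\|#1\|_{A^{-1},A}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\im}{Im}

\title{Sharp iteration bounds for variable precision conjugate gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study conjugate gradients for convex quadratics when the matrix-vector products have the relaxed accuracy proposed by Gratton, Simon, Titley-Peloquin and Toint. Their theorem guarantees a relative accuracy $\epsilon$ on the assumption that the recurred residual becomes small. We remove this assumption, for the same algorithm and tolerances, and show that the worst-case number of iterations has exact order $\kappa+\sqrt\kappa\log(1/\epsilon)$, where $\kappa$ is the condition number. If the errors are budgeted evenly over $K$ iterations and $\epsilon$ is fixed, then $K$ of order $\kappa^{3/4}$ is necessary and sufficient. A small change in the search direction, which has no effect for exact products, restores the optimal order $\sqrt\kappa\log(1/\epsilon)$ for every admissible budget.
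\end{abstract}

\section{Introduction}

We consider the problem
\[
\min_{x\in\mathbb R^n} q(x)=\tfrac12x^TAx-b^Tx,
\]
where $A$ is symmetric positive definite and $b\ne0$. Its solution is $x_*=A^{-1}b$. Given $\epsilon\in(0,1)$, we seek a point $x_k$ such that
\begin{equation}\label{goal}
q(x_k)-q(x_*)\le\epsilon|q(x_*)|.
\end{equation}
The conjugate gradient method (CG) \cite{HS} uses one product with $A$ per iteration. When this product comes from an inner iteration, or is available in several precisions, work can be saved by computing it inaccurately. The saving is real only if the number of iterations remains under control.

The theory of inexact Krylov methods \cite{SS,ES} shows that the errors may grow during the iteration without opening a large gap between the true and the recurred residual. Gratton, Simon, Titley-Peloquin and Toint \cite{GSTT} developed this theory for CG in the energy norm. Their main theorem gives tolerances under which (\ref{goal}) holds \emph{if} the recurred residual is small. As they point out, nothing in their analysis forces this to happen, and they suggest full reorthogonalization as a remedy.

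Convergence with inexact operations is known for methods that store a full basis \cite{GGL}, and for methods whose coefficients are fixed from spectral bounds \cite{GO,ES,SLB}. For CG, there are results on inexact preconditioning \cite{GY} and a large literature on rounding errors \cite{G89,MMS}. Recently, Bake, Carson and Ma \cite{BCM} obtained rounding error bounds without assuming that the recurred residual becomes small, and Sinha \cite{Sinha} discussed inexact products within the framework of Paige and Greenbaum. The rounding error results need perturbations that are small in relation to the conditioning of $A$. The tolerances of \cite{GSTT}, in contrast, can admit perturbations comparable to $A$ itself. We know of no earlier iteration bound for CG under these tolerances.

{\bf Contributions.}
In Section~\ref{analysis} we prove that the assumption on the recurred residual in \cite{GSTT} is always met after a number of iterations independent of $n$. We also give a short-recurrence variant that, under the same tolerances, has the worst-case complexity of exact CG up to a constant factor. These results form Theorem~\ref{main}. In Section~\ref{examples} we show that its orders cannot be improved. In particular, errors permitted by \cite{GSTT} can force the unmodified method to take a number of iterations proportional to $\kappa$, even when $n=3$.

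{\bf Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_M=(x^TMx)^{1/2}$, and $\nAiA{E}=\|A^{-1/2}EA^{-1/2}\|$. The extreme eigenvalues of $A$ are $\mu\le L$, and $\kappa=L/\mu$. For $v,w\in\mathbb R^2$, we put $v\wedge w=v_1w_2-v_2w_1$. All constants implied by $O(\cdot)$ are absolute. As in \cite{GSTT}, operations other than the products with $A$ are exact.

\section{Convergence analysis of inexact CG}\label{analysis}

Algorithm~\ref{alg} contains the two methods that we analyze. The variant iCG is the theoretical algorithm of \cite{GSTT}. The variant iCGL forms its direction from a locally orthogonalized copy of the residual, leaving the residual itself unchanged. With exact products, consecutive residuals are orthogonal and both variants are ordinary CG. Local orthogonalization is a familiar device in the Lanczos process \cite{Parlett}; see also \cite{Sloboda} for a related approach to CG with imperfect steps.

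\begin{algorithm}[ht]
\caption{Inexact CG, without (iCG) or with (iCGL) a local correction}\label{alg}
\begin{algorithmic}
\State Set $x_0=0$, $r_0=-b$, $p_0=b$, $\beta_0=\|b\|^2$ and $\eta=\frac12\sqrt\epsilon\,\nAi{b}$
\For{$k=0,1,\ldots$}
\State $c_k=(A+E_k)p_k$, \quad $\alpha_k=\beta_k/p_k^Tc_k$
\State $x_{k+1}=x_k+\alpha_kp_k$, \quad $r_{k+1}=r_k+\alpha_kc_k$
\State {\bf if} $\nAi{r_{k+1}}\le\eta$ {\bf then stop}
\State $\gamma_k=0$ (iCG) \quad or \quad $\gamma_k=\max(0,r_k^Tr_{k+1})/\|r_k\|^2$ (iCGL)
\State $\tilde r_{k+1}=r_{k+1}-\gamma_kr_k$, \quad $\beta_{k+1}=\|\tilde r_{k+1}\|^2$
\State $p_{k+1}=-\tilde r_{k+1}+(\beta_{k+1}/\beta_k)p_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Throughout this section we assume that, for some positive weights $\phi_1,\dots,\phi_K$,
\begin{equation}\label{tol}
\sum_{j=1}^K\frac1{\phi_j}\le1,\qquad
\nAiA{E_j}\le\omega_j=\frac{\eta\nA{p_j}}{\phi_{j+1}\beta_j+\eta\nA{p_j}}\quad(0\le j<K),
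\end{equation}
and we consider only the first $K$ iterations. For iCG, where $\beta_j=\|r_j\|^2$, these are exactly the conditions of \cite{GSTT}. The matrices $E_j$ may be nonsymmetric and may depend on the iterates. It is convenient to write
\[
z_k=p_k/\beta_k,\quad Z_k=\|z_k\|,\quad a_k=\nA{z_k},\quad F_k=\nAi{r_k},\quad\delta_k=\eta/\phi_{k+1}.
\]
Then $z_{k+1}=z_k-\tilde r_{k+1}/\beta_{k+1}$, $\omega_k=\delta_ka_k/(1+\delta_ka_k)$ and $\sum_{k<K}\delta_k\le\eta$.

We first express an inexact step as an exact line search followed by a perturbation. The last sentence of the lemma is the theorem of \cite{GSTT}, whose argument covers both variants.

\begin{lemma}\label{basic}
Neither variant breaks down, and at every iteration
\begin{gather}
z_k^Tr_k=-1,\qquad z_k^Tr_{k+1}=0,\label{local}\\
r_{k+1}=r_k+a_k^{-2}Az_k+\xi_k,\label{kick}
\end{gather}
where $z_k^T\xi_k=0$ and $\nAi{\xi_k}\le\delta_k$. Moreover $\nAi{Ax_k-b-r_k}\le\eta$, and $F_k\le\eta$ implies (\ref{goal}).
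\end{lemma}

\begin{proof}
Suppose that $\beta_k>0$ and $z_k^Tr_k=-1$, as is true for $k=0$. Then $z_k\neq0$, $\omega_k<1$ and
\[
0<t_k:=\alpha_k\beta_k=\frac1{z_k^T(A+E_k)z_k}\le\frac1{(1-\omega_k)a_k^2}.
\]
Thus $g_k=t_kE_kz_k$ satisfies $\nAi{g_k}\le t_k\omega_ka_k\le\delta_k$. From $r_{k+1}=r_k+t_kAz_k+g_k$ we get $z_k^Tr_{k+1}=0$. The vector $\xi_k$ defined by (\ref{kick}) therefore satisfies $z_k^T\xi_k=0$, so it is $A^{-1}$-orthogonal to $Az_k$. Hence
\begin{equation}\label{proj}
\nAi{\xi_k}=\min_{t\in\mathbb R}\nAi{r_{k+1}-r_k-tAz_k},
\end{equation}
which is at most $\nAi{g_k}$.

If the algorithm continues, then $r_{k+1}\ne0$, and the identity $z_k^T\tilde r_{k+1}=\gamma_k$ shows that $\tilde r_{k+1}\ne0$. Since $\gamma_kr_k^T\tilde r_{k+1}=0$, we have $\tilde r_{k+1}^Tr_{k+1}=\beta_{k+1}$. This gives $z_{k+1}^Tr_{k+1}=-1$ and closes the induction.

Finally, $Ax_k-b-r_k=-\sum_{j<k}g_j$. The last claim follows from
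\begin{equation}\label{value}
q(x)-q(x_*)=\tfrac12\nAi{Ax-b}^2,\qquad\epsilon|q(x_*)|=2\eta^2.\qedhere
\end{equation}
\end{proof}

Equations (\ref{local}) and (\ref{kick}) give
\begin{equation}\label{energy}
F_{k+1}^2-F_k^2=-a_k^{-2}+\xi_k^TA^{-1}(r_k+r_{k+1}),
\end{equation}
and division by $F_k+F_{k+1}$ yields
\begin{equation}\label{descent}
F_{k+1}\le F_k+\delta_k-\frac{a_k^{-2}}{F_k+F_{k+1}}.
\end{equation}
Progress thus depends on upper bounds for $a_k$. To obtain them, define
\[
U_k=\sum_{j=0}^k\beta_j^{-1},\qquad W_k=\tfrac12(U_k+Z_k^2).
\]
Since $z_k^T\tilde r_{k+1}=\gamma_k\ge0$, we have $Z_{k+1}^2=Z_k^2+(1-2\gamma_k)/\beta_{k+1}$. Consequently
\begin{equation}\label{W}
Z_k^2\le W_k\le U_k\le2W_k,\qquad W_{k+1}-W_k=(1-\gamma_k)/\beta_{k+1}.
\end{equation}
For iCG, $Z_k^2=W_k=U_k$. With exact products, the next lemma reduces to an error bound of Meurant and Tich\'y \cite{MT}.

\begin{lemma}\label{low}
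For both variants, if $F_0,\dots,F_k>\eta$, then
\[
F_k\sqrt{\mu W_k}\le\frac52\exp\Big(2\sum_{j<k}\frac{\delta_j}{F_j}\Big)-\frac32.
\]
\end{lemma}

\begin{proof}
Let $Y_k=F_k\sqrt{\mu W_k}$ and $D_k=W_kF_k^2+z_k^TA^{-1}r_k$. Then $D_0=0$. Since $\nAi{z_k}\le\sqrt{W_k/\mu}$, we also have
\begin{equation}\label{DY}
Y_k^2-Y_k\le\mu D_k.
\end{equation}
Write $\tilde r_{k+1}=(1-\gamma_k)r_{k+1}+\gamma_k(r_{k+1}-r_k)$. By (\ref{local}), (\ref{kick}) and (\ref{W}),
\[
z_{k+1}^TA^{-1}r_{k+1}=z_k^TA^{-1}r_k+\frac{Z_k^2}{a_k^2}-(W_{k+1}-W_k)F_{k+1}^2
+\xi_k^TA^{-1}\Big(z_k-\frac{\gamma_k}{\beta_{k+1}}r_{k+1}\Big).
\]
Together with (\ref{energy}), this gives
\[
D_{k+1}-D_k=-\frac{W_k-Z_k^2}{a_k^2}
+\xi_k^TA^{-1}\Big(W_k(r_k+r_{k+1})+z_k-\frac{\gamma_k}{\beta_{k+1}}r_{k+1}\Big).
\]
The first term is nonpositive. Moreover $F_{k+1}\le F_k+\delta_k$ and
$\gamma_k/\beta_{k+1}\le Z_k/\sqrt{\beta_{k+1}}\le\sqrt{2W_kW_{k+1}}$.
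With $u=\delta_k/F_k$, we obtain
\begin{equation}\label{Dstep}
\mu(D_{k+1}-D_k)\le(2u+u^2)Y_k^2+uY_k+\sqrt2\,uY_kY_{k+1}.
\end{equation}

Define $y_0=1$ and $y_{k+1}=y_k+(\delta_k/F_k)(2y_k+3)$. We claim that $Y_k\le y_k$ and $\mu D_k\le y_k^2-y_k$. For $k=0$ this follows from (\ref{DY}). Assume it for $k$, and put $y=y_k\geq1$ and $h=y^2-y+(2u+u^2)y^2+uy>0$. By (\ref{DY}) and (\ref{Dstep}),
\[
Y_{k+1}^2-Y_{k+1}\le\mu D_{k+1}\le h+\sqrt2\,uyY_{k+1}.
\]
On the other hand,
\begin{align*}
y_{k+1}^2-y_{k+1}-h-\sqrt2\,uyy_{k+1}
={}&u\big[(2-\sqrt2)y^2+3y-3\big]\\
&+u^2\big[(3-2\sqrt2)y^2+(12-3\sqrt2)y+9\big]\ge0.
\end{align*}
The polynomial $t^2-t-h-\sqrt2\,uyt$ has exactly one positive root. Hence $Y_{k+1}\le y_{k+1}$, and then $\mu D_{k+1}\le y_{k+1}^2-y_{k+1}$. This proves the claim, and the lemma follows from $y_{k+1}+\frac32=(1+2u)(y_k+\frac32)$.
\end{proof}

The two variants differ in how $\beta_k$ is related to the decrease $a_k^{-2}$. In iCG the relation involves all past errors, whereas in iCGL it involves only the latest one.

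\begin{lemma}\label{high}
For iCG,
\begin{equation}\label{highCG}
\beta_k\le LM_k^2a_k^{-2},\qquad\text{where } M_k=1+\sum_{j<k}\delta_ja_j.
\end{equation}
For iCGL,
\begin{equation}\label{highCGL}
\beta_{k+1}\le L(a_k^{-2}+\delta_k^2).
\end{equation}
\end{lemma}

\begin{proof}
For $z\ne0$ and $a=\nA z$, define $H_\pm(r,z)\ge0$ by
\[
H_\pm(r,z)^2=a^2\|r\|^2\pm z^TAr+\frac L4
=\Big\|ar\pm\frac{Az}{2a}\Big\|^2+\frac14\Big(L-\frac{\|Az\|^2}{a^2}\Big).
\]
The last term is nonnegative and does not depend on $r$. For iCG, let $H_k=H_+(r_k,z_k)$, so that $H_0=\sqrt L/2$. Since $z_k-z_{k+1}=r_{k+1}/\|r_{k+1}\|^2$,
\[
H_{k+1}^2=\|r_{k+1}\|^2z_{k+1}^TAz_k+\frac L4=H_-(r_{k+1},z_k)^2.
\]
By (\ref{kick}),
\[
a_kr_{k+1}-\frac{Az_k}{2a_k}=a_kr_k+\frac{Az_k}{2a_k}+a_k\xi_k.
\]
The triangle inequality now gives $H_{k+1}\le H_k+a_k\|\xi_k\|\le H_k+\sqrt L\,\delta_ka_k$. Therefore $a_k\|r_k\|\le H_k+\sqrt L/2\le\sqrt L\,M_k$, which is (\ref{highCG}).

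For iCGL, $\gamma_k$ minimizes $\|r_{k+1}-\gamma r_k\|$ over $\gamma\ge0$. Comparison with $\gamma=1$ gives
$\beta_{k+1}\le L\nAi{r_{k+1}-r_k}^2=L(a_k^{-2}+\nAi{\xi_k}^2)$.
\end{proof}

We can now prove the main result. Like the analyses of exact methods in \cite{NY,KV}, the proof obtains acceleration from local relations, without polynomial approximation.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1)$ and $T=3\sqrt\kappa\ln(1/\epsilon)$, and define
\begin{itemize}
\item[(a)] $k_*=\lceil T+C\kappa\rceil$ for iCG with arbitrary weights;
\item[(b)] $k_*=\lceil T+C\sqrt\kappa\rceil$ for iCG with $\phi_j\ge C\kappa^{3/4}$ for all $j$;
\item[(c)] $k_*=\lceil T+C\sqrt\kappa\rceil$ for iCGL with arbitrary weights.
\end{itemize}
In each case, if (\ref{tol}) holds with $K\ge k_*$, then the algorithm stops after at most $k_*$ products, at a point satisfying (\ref{goal}).
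\end{theorem}

\begin{proof}
By Lemma~\ref{basic}, only termination needs proof. We may take $K=k_*$. Suppose that $F_k>\eta$ for all $k\le K$. We derive upper bounds on $K$ that are contradictory when $C$ is large enough.

Let $G_k=F_k+\sum_{j=k}^{K-1}\delta_j$, so that $\eta<F_k\le G_k\le F_k+\eta$. By (\ref{descent}), $G_k$ decreases and $G_k^2-G_{k+1}^2\ge a_k^{-2}$. Partition $\{0,\dots,K-1\}$ into the intervals
\[
J_i=\{k<K:\ee^i\eta<G_k\le\ee^{i+1}\eta\},\qquad i\ge0.
\]
Since $G_0/\eta\le3/\sqrt\epsilon$, at most $\frac12\ln(1/\epsilon)+3$ of them are nonempty. Telescoping gives
\begin{equation}\label{block1}
\sum_{k\in J_i}a_k^{-2}\le(\ee^{i+1}\eta)^2.
\end{equation}
For all $j\le\max J_i$ we have $F_j\ge f_i\eta$, where $f_i=\max(1,\ee^i-1)$. For these $j$, Lemma~\ref{low} gives
\begin{equation}\label{block2}
\sqrt{\mu W_j}\le\frac{\Lambda_i}{\ee^i\eta},\qquad
\Lambda_i=\frac{\ee^i}{f_i}\Big(\frac52\ee^{2/f_i}-\frac32\Big)=1+O(\ee^{-i}).
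\end{equation}

Consider iCG. Let $J\subseteq J_i$, and suppose that $M_j\le M$ on $J$. From (\ref{highCG}) and (\ref{block2}), followed by the Cauchy--Schwarz inequality and (\ref{block1}), we get
\begin{equation}\label{block3}
\Big(\sum_{j\in J}a_j^2\Big)^{1/2}\le\frac{\Lambda_iM\sqrt\kappa}{\ee^i\eta},\qquad
|J|\le\ee\Lambda_iM\sqrt\kappa.
\end{equation}

(a) For $j\le\max J_i$, we have $a_j\le\sqrt{LW_j}\le\Lambda_i\sqrt\kappa/(\ee^i\eta)$. We may therefore take $M=1+\Lambda_i\ee^{-i}\sqrt\kappa$ in (\ref{block3}). This gives $|J_i|\le\ee\sqrt\kappa+O(\ee^{-i}\kappa)$, and summation gives $K\le T+O(\kappa)$.

(b) We show by induction that $M_k\le2$ for $k<K$, starting from $M_0=1$. If this holds at all earlier indices, apply (\ref{block3}) to $J=J_i\cap[0,k)$ with $M=2$. Then
\[
\sum_{j\in J}a_j\le|J|^{1/2}\Big(\sum_{j\in J}a_j^2\Big)^{1/2}=O\big(\ee^{-i}\kappa^{3/4}/\eta\big).
\]
Since $\delta_j\le\eta/(C\kappa^{3/4})$, summation over $i$ gives $M_k\le1+O(1/C)\le2$. Thus $|J_i|\le2\ee\Lambda_i\sqrt\kappa$, and $K\le T+O(\sqrt\kappa)$.

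(c) Let $J$ be a nonempty $J_i$ with its last element removed. By (\ref{highCGL}), (\ref{block1}) and $\sum\delta_k^2\le\eta^2$, and then by (\ref{W}) and (\ref{block2}),
\[
\sum_{k\in J}\beta_{k+1}\le L(\ee^{2i+2}+1)\eta^2,\qquad
\sum_{k\in J}\frac1{\beta_{k+1}}\le\frac{2\Lambda_i^2}{\mu\ee^{2i}\eta^2}.
\]
The Cauchy--Schwarz inequality gives
\[
|J_i|\le1+\Lambda_i\sqrt{2\kappa(\ee^2+\ee^{-2i})}\le5\sqrt\kappa+O(\ee^{-i}\sqrt\kappa),
\]
and again $K\le T+O(\sqrt\kappa)$.
\end{proof}

We add three comments.
\begin{enumerate}
\item The basic choice of weights in \cite{GSTT} is $\phi_j=K$. By part (b), any $K\ge T+C\kappa^{3/4}$ then ensures termination within $\lceil T+C\sqrt\kappa\rceil$ iterations.
\item The correction in iCGL costs two inner products and one vector update per iteration. It needs no further product with $A$, no stored basis and no eigenvalue estimate.
\item The tolerances and the stopping test involve the same energy norms as the theorem of \cite{GSTT}. We make no claim about the heuristic estimates of these norms used in the practical algorithm of that paper.
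\end{enumerate}

\section{Worst-case examples}\label{examples}

The order of $T$ cannot be reduced even for exact products. Indeed, for all $k$ and $\kappa>1$, there is a problem on which exact CG attains the Chebyshev bound at step $k$ \cite{G79}, so that
\begin{equation}\label{cheb}
F_k\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^kF_0.
\end{equation}
We now show that the term $\kappa$ in part (a) and the threshold $\kappa^{3/4}$ in part (b) are also necessary. We say that iCG \emph{fails for $K$ iterations} if there are symmetric errors satisfying (\ref{tol}) for which none of $x_0,\dots,x_K$ passes the stopping test or satisfies (\ref{goal}). The following lemma lets us construct the iterates first and the errors afterwards.

\begin{lemma}\label{realize}
Let $\sum_{j=1}^K1/\phi_j\le1$ and $z_{-1}=0$. Suppose that $r_k\neq0$ and
\begin{equation}\label{traj}
z_k=z_{k-1}-r_k/\|r_k\|^2,\qquad z_{k-1}^Tr_k=0\qquad(0\le k\le K).
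\end{equation}
Put $b=-r_0$ and define $\xi_k$ by (\ref{kick}). Then (\ref{proj}) holds. If $F_k>3\eta$ for $k\le K$ and $\nAi{\xi_k}\le\frac12\min(\delta_k,1/a_k)$ for $k<K$, then iCG fails for $K$ iterations.
\end{lemma}

\begin{proof}
The relations (\ref{traj}) imply (\ref{local}), hence $z_k^T\xi_k=0$ and (\ref{proj}). Let $E_k=\xi_k(Az_k)^T+(Az_k)\xi_k^T$. Then $E_kz_k=a_k^2\xi_k$ and $z_k^TE_kz_k=0$, so iCG reproduces the given sequences. Since $A^{-1/2}\xi_k$ and $A^{1/2}z_k$ are orthogonal,
\[
\nAiA{E_k}=a_k\nAi{\xi_k}\le\tfrac12\min(\delta_ka_k,1)\le\omega_k.
\]
Lemma~\ref{basic} gives $\nAi{Ax_k-b}>2\eta$, and (\ref{value}) completes the proof.
\end{proof}

\subsection{Arbitrary weights}

In the first example, the errors make the search direction almost orthogonal to the residual. Powell \cite{Powell} observed that the Fletcher--Reeves formula can remain trapped in such a state. We show that (\ref{tol}) allows this state to be reached.

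\begin{theorem}\label{lb1}
There is an absolute $c>0$ such that the following holds for all sufficiently large $\kappa$ and all $\epsilon\in(0,\frac18]$. For $A=\mathrm{diag}(1/\kappa,1,1)$ and suitable $b$ and weights, iCG fails for at least $c\kappa$ iterations.
\end{theorem}

\begin{proof}
Write $r_k=(\rho_k,r_k')$ and $z_k=(-\zeta_k,z_k')$, with $r_k',z_k'\in\mathbb R^2$. Put $\eta=\sqrt\epsilon/2$, and choose $\rho_0=4\eta/\sqrt\kappa$ and $\|r_0'\|^2=1-16\eta^2\ge\frac12$, so that $F_0=1$. Let
\[
C_0=2\ee^{11},\qquad\chi=C_0\rho_0,\qquad m=\lfloor\sqrt\kappa/(16C_0)\rfloor-1,\qquad K=m^2.
\]
For large $\kappa$ we have $\chi\le\|b\|/2$. Choose the weights so that $\delta_k=2\chi$ for $k\le m$. These use at most half of the budget in (\ref{tol}), and the other weights may share the rest in any way.

Generate the sequences by (\ref{kick}) and the recurrence in (\ref{traj}), with $\xi_k=(0,\xi_k')$, $\xi_k'\perp z_k'$, $z_k'\wedge\xi_k'\ge0$ and
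\[
\|\xi_0\|=\chi,\qquad\|\xi_k\|=\frac1{2Z_k}\quad(1\le k\le m),\qquad\xi_k=0\quad(k>m).
\]
The orthogonality in (\ref{traj}) holds because $z_k^T\xi_k=0$.

We have $r_1=\hat r+\xi_0$, where $\hat r=r_0-Ar_0/\theta$ and $\theta\ge\frac12$ is the Rayleigh quotient of $r_0$. This quotient minimizes $\|(A-tI)r_0\|$ over $t$, so $\|\hat r\|\le2\|(A-I)r_0\|\le2\rho_0$. Also $\hat r\perp\xi_0$. Hence $\chi\le\|r_1\|\le2\chi$, and
\[
1/(4\chi^2)\le Z_1^2\le2/\chi^2.
\]
Since $Z_k$ increases, $\nAi{\xi_k}=\|\xi_k\|\le\chi$ for every $k$. Since $a_k\le Z_k$ and $Z_0=1/\|b\|$, the condition on $\xi_k$ in Lemma~\ref{realize} holds.

We prove by induction that, for $k\le K$,
\begin{equation}\label{ind}
\tfrac34\rho_0<\rho_k\le\rho_0,\qquad\rho_0^2Z_k^2\le\tfrac12.
\end{equation}
This also shows that the construction is well defined. The case $k=0$ is clear. Assume (\ref{ind}) up to $k<K$, and let $j\le k$. Then $\zeta_j=\sum_{i\le j}\rho_i/\|r_i\|^2$ lies in $[0,\rho_0Z_j^2]$, so $a_j^2\ge\|z_j'\|^2\ge Z_j^2/2$. Therefore
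\[
0\le\rho_j-\rho_{j+1}=\frac{\zeta_j}{\kappa a_j^2}\le\frac{2\rho_0}\kappa.
\]
As $K<\kappa/8$, the first part of (\ref{ind}) holds at $k+1$.

Next let $\ell_j=z_j'\wedge r_j'=z_{j-1}'\wedge r_j'$. Then $\ell_0=0$ and $\ell_{j+1}=\ell_j+\|z_j'\|\|\xi_j\|$. Thus $Z_j\|r_{j+1}\|\ge\ell_{j+1}\ge\min(j,m)/\sqrt8$. Using $Z_{j+1}^2=Z_j^2+\|r_{j+1}\|^{-2}$, we find
\[
Z_{k+1}^2\le Z_1^2\prod_{j=1}^{m^2}\Big(1+\frac8{\min(j,m)^2}\Big)\le\frac{2\ee^{22}}{\chi^2}=\frac1{2\rho_0^2}.
\]
This completes the induction. Finally $F_k\ge\sqrt\kappa\rho_k>3\eta$, and Lemma~\ref{realize} applies.
\end{proof}

Together with (\ref{cheb}) and Theorem~\ref{main}(a), this shows that the worst case of iCG has exact order $\kappa+\sqrt\kappa\log(1/\epsilon)$ for large $\kappa$ and $\epsilon\le\frac18$.

\subsection{Equal weights}

The previous example spends its budget early. With equal weights, the slowdown has to be built up gradually. We start from exact CG on a discrete Laplacian, where the residual moves by one grid point per iteration, and use the errors to reduce this speed to a summable sequence $v_k$.

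\begin{theorem}\label{lb2}
There is an absolute $c>0$ such that, for every sufficiently large $\kappa$, some problem with condition number $\kappa$ has the following property. If $\epsilon\in(0,\frac18]$, $1\le K\le c\sqrt\epsilon\,\kappa^{3/4}$ and $\phi_j=K$ for all $j$, then iCG fails for $K$ iterations.
\end{theorem}

\begin{proof}
Let $m$ be a large integer and $\bar K=\lfloor m^{3/2}\rfloor$. All iteration indices below are at most $\bar K$, and $\Delta$ is the forward difference in $k$.

\emph{Step 1: parameters.}
Let $N(x)=(1+\max(x,0)^2)^{2/3}$ and $N_k=N((k-m)/m)$. For $k\ge m$, define $\psi_k\ge1$ and $v_k$ by
\[
\psi_k^2-\psi_k=\tfrac12N_k(N_k-N_{k-1}),\qquad v_k=\psi_k/N_k.
\]
Then $v_m=1$, and $v_k\le1$ because $\psi_k^2-\psi_k\le N_k^2-N_k$. The derivative $N'$ is Lipschitz, and $N^{(i)}(x)=O((1+x)^{4/3-i})$ for $x>0$ and $i\le2$. Only $x\le\sqrt m$ occurs, so
\begin{equation}\label{par}
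\begin{gathered}
N_k=O(m^{2/3}),\qquad\Delta N_k=O(\sqrt{N_k}/m),\qquad\psi_k=1+O(m^{-1/6}),\\
\Delta\psi_k=O(m^{-5/3}),\qquad\Delta v_k=O(1/m),\qquad\textstyle\sum_kv_k=O(m).
\end{gathered}
\end{equation}
Fix an absolute integer $C_1$ such that $n=C_1m\ge4(m+\sum_kv_k)$.

Consider real functions on the nodes $s_j=(2j-1)\pi/(2n)$, $1\le j\le n$, with the inner product $\frac2n\sum_jf(s_j)g(s_j)$. The functions $e_k(s)=\cos((k+\frac12)s)$, $0\le k<n$, form an orthonormal basis. We work in the direct sum of this space and $\mathbb R^2$. The matrix $A$ multiplies the first component by $4\sin^2(s/2)$ and the second by $2$. Its condition number is at most $4n^2$. We take $b=(e_0,0)$, so that
\begin{equation}\label{F0}
F_0^2=\frac1{2n}\sum_j\cot^2(s_j/2)\le\frac2n\sum_js_j^{-2}\le n.
\end{equation}

We shall construct $z_k=(y_k,w_k)$ with $z_{-1}=0$, $z_0=b$ and
\begin{equation}\label{pyth}
V_k:=\|z_k\|^2-\|z_{k-1}\|^2=\|z_k-z_{k-1}\|^2>0.
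\end{equation}
Then $r_k=(z_{k-1}-z_k)/V_k$ satisfies (\ref{traj}). We denote its two components by $r_k^y$ and $r_k^w$. Our aim is to prove that
\begin{equation}\label{small}
\nAi{\xi_k}=O(1/m)\qquad(0\le k<\bar K).
\end{equation}

\emph{Step 2: the first $m$ iterations.}
Let
\[
u_k=e_0+\dots+e_k=\frac{\sin((k+1)s)}{2\sin(s/2)}.
\]
For $0\le k\le m$ we have $Au_k=e_k-e_{k+1}$ and $\nA{u_k}=1$. For these $k$, identify $\mathbb R^2$ with $\mathbb C$ and set
\[
\sigma_k=\tfrac12\min\big(1,\tfrac k{m-1}\big)^2,\quad
y_k=(1-\sigma_k)u_k+\sigma_ku_{k-1},\quad
w_k=\ii^k\sqrt{\sigma_k(1-\sigma_k)},
\]
with $u_{-1}=0$ and $\sigma_{-1}=0$. Since $y_k-y_{k-1}=\sigma_{k-1}e_{k-1}+(1-\sigma_k)e_k$ and $w_k\perp w_{k-1}$, condition (\ref{pyth}) holds with $V_k=1-\sigma_k+\sigma_{k-1}=1+O(1/m)$. For $k<m$,
\[
\Delta r_k^y=\Big(1-\frac{\sigma_k}{V_{k+1}}\Big)Au_k+\frac{\sigma_{k-1}}{V_k}Au_{k-1},\qquad
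\Delta r_k^w=2w_k+O(1/m),
\]
where we used $w_{k+1}+w_{k-1}=O(1/m)$. Taking $t=1$ in (\ref{proj}) proves (\ref{small}) for $k<m$.

\emph{Step 3: the first component for $k\ge m$.}
Put $\Theta_{m-1}(s)=(m-\frac12)s$ and
\[
\theta_k(s)=2\arcsin(v_k\sin(s/2)),\quad\Theta_k=\Theta_{k-1}+\theta_k,\quad
y_k=\tfrac12\cot(s/2)\sin\Theta_k.
\]
The formula for $y_k$ agrees with Step 2 at $k=m-1$ and $k=m$, and
\begin{equation}\label{dy}
y_k-y_{k-1}=v_k\cos(s/2)\cos(\Theta_k-\theta_k/2).
\end{equation}
We claim that
\begin{equation}\label{gram}
\|y_k\|^2=\Theta_k'(0)-\tfrac14+O(m^{-3}),\qquad
\|y_k-y_{k-1}\|^2=v_k^2\big(\tfrac12+O(m^{-3})\big),
\end{equation}
the first estimate being valid also for $k=m-1$. We must evaluate $\frac2n\sum_jg(s_j)$ in the two cases
\[
\begin{array}{lll}
g=h(1-\cos\Phi),&h=\frac18\cot^2(s/2),&\Phi=2\Theta_k,\\[2pt]
g=h(1+\cos\Phi),&h=\frac12\cos^2(s/2),&\Phi=\Theta_k+\Theta_{k-1}.
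\end{array}
\]
Both functions $g$ are even, continuous on the rectangle $|\mathrm{Re}\,s|\le\pi$, $|\im s|\le1$, and holomorphic inside it.

The function $\cosh\im\arcsin\zeta=\frac12(|\zeta-1|+|\zeta+1|)$ is convex and minimal at $0$. Hence $0\le\im\theta_k\le\im s$ in the upper half of the rectangle. If $v_k\le\frac12$, we also have $|\theta_k'|\le2v_k$ there. In either case $\im\theta_k\le2v_k\im s$, and so
\begin{equation}\label{phase}
m\im s\le\im\Phi(s)\le n\im s\qquad(\im s\ge0).
\end{equation}
Let $\Gamma$ be the upper half of the boundary of the rectangle, traversed from $-\pi$ to $\pi$. The residue theorem and the evenness of $g$ give
\[
\frac2n\sum_jg(s_j)=\frac1{\pi\ii}\int_\Gamma g(s)\tan(ns)\,ds.
\]
On $\Gamma$ we have $\tan(ns)=\ii+O(\ee^{-2n\im s})$ and $h=O((\im s)^2)$. By (\ref{phase}), replacing $\tan(ns)$ with $\ii$ costs $O(m^{-3})$. Likewise, the integral of $h\ee^{\ii\Phi}$ over $\Gamma$ and that of $h\ee^{-\ii\Phi}$ over the mirror image of $\Gamma$ are $O(m^{-3})$. In the first case, $\int_\Gamma h=-\pi/4$, and the pole at $0$ gives $\int_\Gamma h\ee^{-\ii\Phi}=-\pi\Phi'(0)+O(m^{-3})$. In the second case, $\int_\Gamma h=\pi/2$ and there is no pole. This proves (\ref{gram}).

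We prescribe $\|w_k\|^2=P_k:=N_k/2-1/4$, which agrees with Step 2 at $k=m-1$ and $k=m$. Since $P_k-P_{k-1}=(\psi_k-1)v_k$, we get
\[
V_k=\psi_kv_k+O(m^{-3}),\qquad\rho_k:=v_k/V_k=1/\psi_k+O(m^{-7/3}).
\]
In particular $\Delta\rho_k=O(m^{-5/3})$. From (\ref{dy}) and the addition formulas,
\[
\Delta r_k^y=\rho_k\frac{v_k+v_{k+1}}2Ay_k
+\rho_k\cos\frac s2\cos\Theta_k\Big(\cos\frac{\theta_k}2-\cos\frac{\theta_{k+1}}2\Big)+R_k,
\]
where $|R_k(s)|\le|\Delta\rho_k|\cos(s/2)$. By (\ref{F0}), $\nAi{R_k}=O(m^{-7/6})$. Since $\cos(\theta_k/2)=(1-v_k^2\sin^2(s/2))^{1/2}\ge\cos(s/2)$, the middle term is $O(\sin^2(s/2)/m)$ pointwise. Finally, $\nA{y_k}\le\sqrt2$, and the coefficient of $Ay_k$ is $1/N_k+O(1/m)$. Therefore
\begin{equation}\label{defy}
\nAi{\Delta r_k^y-Ay_k/N_k}=O(1/m).
\end{equation}

\emph{Step 4: the second component for $k\ge m$.}
Condition (\ref{pyth}) prescribes $\|w_k-w_{k-1}\|^2=V_k-\|y_k-y_{k-1}\|^2$. Together with the norms of $w_k$ and $w_{k-1}$, this determines
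\begin{align*}
B_k&:=\|w_k-w_{k-1}\|^2/V_k=1-\frac1{2N_k}+O(m^{-7/3}),\\
Q_k&:=w_k^T(w_k-w_{k-1})/V_k=1-\frac1{2\psi_k}-\frac1{4N_k}+O(m^{-7/3}).
\end{align*}
A suitable $w_k$ exists if the prescribed Gram matrix of $w_k$ and $w_k-w_{k-1}$ has positive determinant. This determinant is $V_k^2\ell_k^2$, where $\ell_k^2:=P_kB_k/V_k-Q_k^2$, and
\[
\frac{\ell_k^2}{N_k^2}=\frac1{2\psi_k^2}\Big(1-\frac1{2N_k}\Big)^2
-\frac1{N_k^2}\Big(1-\frac1{2\psi_k}-\frac1{4N_k}\Big)^2+O(m^{-7/3}).
\]
The main term is a smooth function of $(1/N_k,\psi_k)$ that is at least $1/16$ on $[0,1]\times\{1\}$. For large $m$, we can thus choose the $w_k$, $k>m$, successively with $w_{k-1}\wedge w_k=V_k\ell_k>0$. The vector $w_m$ of Step 2 already has this orientation. Taking square roots in the last display and using (\ref{par}), we find
\[
\Delta\ell_k=O\big(|\Delta N_k|+N_km^{-5/3}\big)=O(\sqrt{N_k}/m).
\]
Now
\[
w_k^T\Delta r_k^w=B_{k+1}-\Delta Q_k=\frac{2P_k}{N_k}+O(1/m),\qquad
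w_k\wedge\Delta r_k^w=-\Delta\ell_k.
\]
Since $P_k\ge N_k/4$, it follows that $\|\Delta r_k^w-2w_k/N_k\|=O(1/m)$. With (\ref{defy}) and $t=1/N_k$ in (\ref{proj}), this completes the proof of (\ref{small}).

\emph{Step 5: the residual stays large.}
For $k\le m$, the function $-r_k^y$ is a convex combination of $e_0,\dots,e_m$, whose values at $s_1$ are at least $\cos(\pi/8)$. For $k>m$, convexity of $\arcsin$ on $[0,1]$ gives $0\le\Theta_k(s_1)\le\Theta_k'(0)s_1\le\pi/8$, and we use (\ref{dy}) with $\rho_k=1+O(m^{-1/6})$. In both cases $|r_k^y(s_1)|\ge0.9$ for large $m$. Hence
\[
F_k^2\ge\frac2n\cdot\frac{0.81}{s_1^2}>0.64\,n.
\]
With (\ref{F0}), this gives $F_k>3\eta$ and $\eta\ge0.4\sqrt{\epsilon n}$.

Since $a_k=O(m^{1/3})$, the estimate (\ref{small}) gives $\nAi{\xi_k}\le1/(2a_k)$ for large $m$. It also gives $\nAi{\xi_k}\le\eta/(2K)$ whenever $K\le c'\sqrt\epsilon\,m^{3/2}$, for a small absolute $c'\in(0,1)$. Thus Lemma~\ref{realize} applies. To conclude, take $m=\lfloor\sqrt\kappa/(2C_1)\rfloor$, so that the condition number is at most $\kappa$. One additional eigenvalue, with a zero component in $b$, makes it equal to $\kappa$.
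\end{proof}

\section{Conclusions}

We have shown that the tolerances of \cite{GSTT} ensure termination of inexact CG as well as its accuracy, without reorthogonalization. They do not preserve its speed in the worst case. General weights can cost order $\kappa$ iterations, and for fixed $\epsilon\le\frac18$, equal weights require a budget planned over order $\kappa^{3/4}$ iterations. A local correction of the search direction removes both effects.

We have not tried to optimize the constants, and the examples use adversarial errors. It remains to be seen how often the delay occurs in applications, and how the analysis extends to inexact inner products.

\begin{thebibliography}{99}\small
\bibitem{BCM} T. Bake, E. Carson and Y. Ma. Forward and backward error bounds for a mixed precision preconditioned conjugate gradient algorithm. arXiv:2510.11379.
\bibitem{ES} J. van den Eshof and G. L. G. Sleijpen. Inexact Krylov subspace methods for linear systems. \emph{SIAM J. Matrix Anal. Appl.} 26, 2004.
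\bibitem{GGL} L. Giraud, S. Gratton and J. Langou. Convergence in backward error of relaxed GMRES. \emph{SIAM J. Sci. Comput.} 29, 2007.
\bibitem{GO} G. H. Golub and M. L. Overton. The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems. \emph{Numer. Math.} 53, 1988.
\bibitem{GY} G. H. Golub and Q. Ye. Inexact preconditioned conjugate gradient method with inner-outer iteration. \emph{SIAM J. Sci. Comput.} 21, 1999.
\bibitem{GSTT} S. Gratton, E. Simon, D. Titley-Peloquin and Ph. L. Toint. Minimizing convex quadratics with variable precision conjugate gradients. arXiv:1807.07476.
\bibitem{G79} A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. \emph{Numer. Math.} 33, 1979.
\bibitem{G89} A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. \emph{Linear Algebra Appl.} 113, 1989.
\bibitem{HS} M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
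\bibitem{KV} S. Karimi and S. Vavasis. A single potential governing convergence of conjugate gradient, accelerated gradient and geometric descent. arXiv:1712.09498.
\bibitem{MT} G. Meurant and P. Tich\'y. Approximating the extreme Ritz values and upper bounds for the $A$-norm of the error in CG. \emph{Numer. Algorithms} 82, 2019.
\bibitem{MMS} C. Musco, C. Musco and A. Sidford. Stability of the Lanczos method for matrix function approximation. \emph{Proc. SODA}, 2018.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Parlett} B. N. Parlett. \emph{The Symmetric Eigenvalue Problem}. SIAM, 1998.
\bibitem{Powell} M. J. D. Powell. Restart procedures for the conjugate gradient method. \emph{Math. Programming} 12, 1977.
\bibitem{SLB} M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. \emph{Proc. NIPS}, 2011.
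\bibitem{SS} V. Simoncini and D. B. Szyld. Theory of inexact Krylov subspace methods and applications to scientific computing. \emph{SIAM J. Sci. Comput.} 25, 2003.
\bibitem{Sinha} M. Sinha. Finite-precision symmetric Krylov methods: exact rounding examples, block Paige identities, and a variable-block Lanczos model. arXiv:2609.08066.
\bibitem{Sloboda} F. Sloboda. An imperfect conjugate gradient algorithm. \emph{Aplikace matematiky} 27, 1982.
\end{thebibliography}

\end{document}
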